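# The Price of Transitivity in Ordinal Regression: An Exact Answer for Every Number of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal regression can be treated as the task of ordering objects so that few pairs are inverted. The best decisions on single pairs need not be transitive, so an ordering may have to decide some pairs badly. We ask how badly. For every number $q$ of ranks we determine the smallest factor $\lambda_q$ such that one utility function keeps the inversion probability of every pair within $\lambda_q$ of its minimum. The factor is $(1+\sqrt3)/2$ for four ranks and the golden ratio for five. A single trigonometric equation gives it for every $q\ge5$ except $q=6$, which is a true exception. Equivalently, we find the largest odds in a cycle of nontransitive dice of any length whose faces take $q$ values, with ties replayed. For five ranks the optimum is attained by regression with an explicit convex loss on single examples. For four ranks the best differentiable convex loss achieves exactly $\sqrt2$ and so misses the optimum.

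## 1 Introduction

Graded judgements, such as relevance levels or star ratings, are often collected in order to sort new objects. Herbrich, Graepel, and Obermayer (1999) therefore measured the quality of an ordinal regression by the probability that it inverts a pair. Their Theorem 6 describes the ideal solution, a function which gives every pair its more probable order. They also point out that the more probable orders may form a cycle. In that case the ideal solution does not exist.

In this paper we ask how closely it can be approached. Suppose that one order of a pair is more than $\lambda$ times as probable as the other. *How large must $\lambda$ be, on a scale with $q$ ranks, before one utility function can respect all such preferences?* We call the answer $\lambda_q$ and compute it for every $q$.

Earlier work on ranking either identifies cases without cycles or bounds the total loss. An optimal utility is known for three ranks (Uematsu and Lee 2015) and under a monotone likelihood ratio assumption (Clémençon et al. 2013). Without such assumptions, pairwise decisions can be turned into an ordering at the cost of a constant factor (Ailon and Mohri 2008; Coppersmith et al. 2010). These orderings depend on the whole list of objects and give no guarantee for an individual pair.

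The closest results concern nontransitive dice (Trybuła 1961; Usiskin 1964; Komisarski 2021). They fix the length of the cycle and allow any number of values. Ordinal regression poses the opposite problem: there are few values, cycles may have any length, and equal values occur often and cost nothing. Ties turn out to change the answer.

In Section 2 we define $\lambda_q$ and recall what is known. Section 3 states the main theorem and its consequences for learning, and Section 4 proves it. In Section 5 we derive convex losses with sharp guarantees. Section 6 compares them with least squares regression and with the pairwise Support Vector method.

**Notation** The ranks are $1,\dots,q$, the set of distributions on them is $\Delta$, and $\delta_k$ is the point mass at $k$. The distribution of the rank $y$ of an object $\mathbf x$ is $\mu_{\mathbf x}$. We write $[\cdot]$ for an indicator, $(z)_+=\max(z,0)$, and $\varphi=(1+\sqrt5)/2$.

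## 2 Stochastic Transitivity in Ordinal Regression

**The risk of a pair** For $\mu,\nu\in\Delta$ let
$$W(\mu,\nu)=\sum_{i<j}\mu_i\nu_j .$$
If $\mathbf x$ is placed above $\mathbf x'$, the pair is inverted with probability $W(\mu_{\mathbf x},\mu_{\mathbf x'})$. Let $Q(f;\mathbf x,\mathbf x')$ be the inversion probability when the pair is sorted by a real function $f$, with a fair coin deciding between equal values of $f$. The smallest possible value is
$$Q^*(\mathbf x,\mathbf x')=\min\{W(\mu_{\mathbf x},\mu_{\mathbf x'}),\,W(\mu_{\mathbf x'},\mu_{\mathbf x})\}.$$
Averaging over two independent objects gives $R(f)=\mathbf E\,Q$ and $R^*=\mathbf E\,Q^*\le\inf_fR(f)$. Apart from the coin, $R$ is the risk of Herbrich et al. (1999) with all rank differences counted, applied to real-valued functions.

**Preference cycles** Given $\lambda\ge1$, write
$$\mu\to\nu\quad\Leftrightarrow\quad W(\mu,\nu)>\lambda W(\nu,\mu).$$
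Thus $\mu\to\nu$ means that placing $\mu$ above $\nu$ loses more than a factor $\lambda$. A *$\lambda$-cycle* is a finite closed chain of arrows. A $\lambda$-cycle remains a cycle if $\lambda$ is decreased or slightly increased. Hence cycles exist exactly for $\lambda$ in an interval $[1,\lambda_q)$, which defines $\lambda_q$.

**Known cases** For $q=3$,
$$W(\mu,\nu)-W(\nu,\mu)=(\mu_1+\mu_2)(\nu_2+\nu_3)-(\nu_1+\nu_2)(\mu_2+\mu_3).$$
Every arrow therefore increases the score $(\mu_2+\mu_3)/(\mu_1+\mu_2)$ of Uematsu and Lee (2015), and $\lambda_2=\lambda_3=1$.

For cycles of $n$ independent variables without ties, the largest odds are $1+2\cos(2\pi/(n+2))$ (see Komisarski 2021; Vuksanovic and Hildebrand 2020). Trybuła's cycle of length three gives $\lambda_5\ge\varphi$, and Efron's four dice give $\lambda_7\ge2$. These results do not bound $\lambda_q$ from above, since they exclude ties.

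## 3 The Exact Price of Transitivity

For $0\le\omega\le2\pi/5$ and $q\geq5$ define
$$\rho(\omega)=\frac\omega4-\arctan\frac{\sin\omega}{2+3\cos\omega},\qquad F_q(\omega)=\frac{(q+5)\,\omega}{4}+\begin{cases}2\rho(\omega)&q\text{ odd},\\ \rho(\omega)&q\text{ even}.\end{cases}$$

**Theorem 1.** *We have $\lambda_4=(1+\sqrt3)/2$, and $\lambda_6$ is the positive root of*
$$4\lambda^5=8\lambda^3+8\lambda^2+4\lambda+1 .$$
*For $q=5$ and for all $q\ge7$,*
$$\lambda_q=1+2\cos\omega_q,$$
*where $\omega_q$ is the unique solution of $F_q(\omega)=\pi$. In particular $\lambda_5=\varphi$, and $\lambda_q=3-16\pi^2/q^2+O(q^{-3})$.*

| $q$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\lambda_q$ | 1 | 1.366 | 1.618 | 1.848 | 2.023 | 2.148 | 2.270 | 2.349 |

**Corollary 1.** *There is a Borel function $u:\Delta\to[0,1]$, depending only on $q$, such that $f(\mathbf x)=u(\mu_{\mathbf x})$ satisfies $Q\le\lambda_qQ^*$ for every pair, however ties are broken. If $\hat\mu_{\mathbf x}$ is an estimate at total variation distance $d(\mathbf x)$ from $\mu_{\mathbf x}$, then $\hat f(\mathbf x)=u(\hat\mu_{\mathbf x})$ satisfies*
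$$R(\hat f)\le\lambda_qR^*+8\,\mathbf E\,d(\mathbf x).$$
*Conversely, for $1\le\lambda<\lambda_q$ there is a finite set of objects on which every linear order has a pair with $Q>\lambda Q^*$.*

*Proof of the corollary.* There is no $\lambda_q$-cycle, so Appendix A provides a Borel function $u$ which increases strictly along arrows. Thus $u(\mu)\ge u(\nu)$ implies $W(\mu,\nu)\le\lambda_qW(\nu,\mu)$, which is the first claim. Replacing both distributions by their estimates changes $W$ by at most $d(\mathbf x)+d(\mathbf x')$. Since $1+\lambda_q\le4$, the second claim follows. Finally, any linear order places some member of a $\lambda$-cycle above its successor. □

It follows that sorting any list by $u$ gives at most $\lambda_q$ times the least possible expected number of inversions. No fixed linear order on $\Delta$ does better, even for lists of length two.

## 4 Properties of Preference Cycles

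In this section we prove Theorem 1. We first reduce a cycle to distributions on two ranks. We then extract from it a stretch in which both ranks move upwards only, and describe that stretch by a word of fractional linear maps. It remains to find the best word.

**Reduction to dice** A *die* $D=(l,h,v)$, with $l<h$ and $0<v<\infty$, is the distribution proportional to $v\delta_l+\delta_h$. Its low rank has probability $p(D)=v/(1+v)$.

**Lemma 1.** *If there is a $\lambda$-cycle, there is one consisting of dice.*

*Proof.* With its neighbours fixed, a member $\mu$ of the cycle is subject to two linear conditions $A_1(\mu)>0$ and $A_2(\mu)>0$. Replace $\mu$ by a vertex of $\{\nu\in\Delta:A_1(\nu)\ge A_1(\mu)\}$ which maximizes $A_2$. Such a vertex is supported on at most two ranks. Do this for each member in turn. As the conditions are strict, point masses can then be perturbed into dice. □

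For dice, $D\to D'$ reads
$$vv'[l<l']+v[l<h']+v'[h<l']+[h<h']>\lambda\big(vv'[l'<l]+v'[l'<h]+v[h'<l]+[h'<h]\big).$$
This forces $l<h'$. We call the arrow a *low fall* if $l'<l$ and a *high fall* if $h'<h$. Define
$$H(v)=\frac{1+v}{\lambda},\qquad L(v)=\frac{v}{\lambda-v},\qquad B(v)=\frac{1+v}{\lambda-v},$$
with $L(v)=B(v)=\infty$ for $v\ge\lambda$. These are continuous nondecreasing maps of $[0,\infty]$. The inequality above gives four rules.

- **(a)** A low fall requires $\lambda v'<1$. If $l'<l$ and $h'=h$, the arrow is equivalent to $\lambda v'<p(D)$.
- **(b)** A high fall requires $\lambda/v<1$. If $h'<h$ and $l'=l$, the arrow is equivalent to $\lambda/v<1-p(D')$.
- **(c)** An arrow which is a fall of both kinds requires $\lambda v'+\lambda/v<1$.
- **(d)** Let $l\le l'<h\le h'$. If neither rank changes, the arrow is equivalent to $v'<v/\lambda$. If only the high rank, only the low rank, or both ranks rise, it is equivalent to $v'<H(v)$, $v'<L(v)$, or $v'<B(v)$, respectively.

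The *reflection* $k\mapsto q+1-k$ reverses all arrows and exchanges the two kinds of fall.

**Reduction to words** A *word* $w$ is a sequence of letters $H,L,B$, applied from left to right. The letters $H$ and $L$ cost one unit each and $B$ costs two. The word *wins* at $p\in[0,1)$ if
$$w(p/\lambda)>\lambda/(1-p).$$

**Lemma 2.** *If a word of cost at most $q-2$ wins, there is a $\lambda$-cycle. The converse holds if $\lambda\ge\varphi$, and also if $q=4$ and $\lambda^3\ge\lambda+1$.*

*Proof.* Let $w$ win at $p$. By continuity we may assume $p>0$. Let $k-1$ be the number of letters $L$ or $B$, and put $M=p\delta_k+(1-p)\delta_{k+1}$. Start from $D_1=(1,k+1,v_1)$ with $v_1$ slightly below $p/\lambda$. For each letter, raise the corresponding ranks by one and choose the new $v$ close to the bound in (d). We arrive at $D_N=(k,h,v_N)$ with $h\le q$ and $v_N>\lambda/(1-p)$. The definition of $W$ gives $M\to D_1$ and $D_N\to M$, which closes a cycle.

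For the converse take a cycle of dice. It contains a fall, since otherwise both ranks are constant and $v$ decreases at every step. Going round the cycle, we record *marks* at the falls $D\to D'$:
$$\beta=l+\lambda/v\in(l,l+1)\ \text{ at a high fall},\qquad \alpha=h'-\lambda v'\in(h'-1,h')\ \text{ at a low fall}.$$
At a fall of both kinds we record $\beta$ first. We claim that the marks increase strictly, except possibly from an $\alpha$ to a $\beta$. For consecutive marks at different steps, let $D_1\to\dots\to D_N$ be the stretch from the end of the first fall to the start of the second. Both ranks are nondecreasing along it.

*From $\alpha$ to $\alpha$.* Let the second fall be $D_N\to D'$. Then $h'\ge h_1$, and the claim is clear unless $h'=h_1$. In that case the stretch has constant high rank, so $v_N\le L^j(v_1)$, where $j$ counts the rises of the low rank. By (a), $\lambda v'<p(D_N)$, and it suffices to show $p(D_N)\le\lambda v_1$.

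If $\lambda\ge\varphi$, then $v_1<1/\lambda\le\lambda-1$. Since $L(v)\le v$ on $[0,\lambda-1]$, we get $p(D_N)\le v_N\le v_1$. If $q=4$, then $j\le2$. A die with $v_N\le L(v)$ has $p(D_N)\le v/\lambda$, so
$$p(D_N)\le\max\{v_1,\,L(v_1)/\lambda\}\le\max\{v_1,\,v_1/(\lambda^2-1)\}\le\lambda v_1 .$$

*From $\beta$ to $\beta$.* This is the reflection of the previous case.

*From $\beta$ to $\alpha$.* Let the first fall start at $D_0$ and the second end at $D'$. Then $h'>l_0$, and the claim is clear unless $h'=l_0+1$. In that case we need $\lambda/v_0+\lambda v'<1$. If both marks belong to one step, this is (c). Otherwise $D_1,\dots,D_N$ are all supported on $\{l_0,l_0+1\}$, so $p(D_N)\le p(D_1)$ by (d). Now (a) and (b) give $\lambda/v_0+\lambda v'<1-p(D_1)+p(D_N)\le1$.

This proves the claim. Since the marks are arranged in a cycle, some $\alpha$ is followed by a strictly smaller $\beta$. For the stretch between them,
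$$\lambda v_1+\lambda/v_N<h_1-l_N .$$
In particular $l_N<h_1$, so (d) applies to every step. Hence $v_N\le w(v_1)$ for a word $w$ of cost at most
$$(l_N-l_1)+(h_N-h_1)\le q-1-(h_1-l_N).$$
If $h_1-l_N=1$, then $w$ wins at $p=\lambda v_1$. Otherwise $w$ costs at most $q-3$. Then $Hw$ wins at $p=0$, because $H(0)=1/\lambda>v_1$ and $v_N>\lambda$. □

**Words in normal form** For $t>0$ we have
$$L(v)>1/t\Leftrightarrow v>1/H(t),\qquad B(v)>1/t\Leftrightarrow(1+v)(1+t)>\lambda+1 .$$
Let $\sigma_a=\lambda+\dots+\lambda^a$, with $\sigma_0=0$. By the first equivalence, the word $H^aB^bL^c$ wins at $p$ exactly if $B^b(v)>1/t$, where
$$v=H^a\Big(\frac p\lambda\Big)=\frac{p+\sigma_a}{\lambda^{a+1}},\qquad t=H^c\Big(\frac{1-p}\lambda\Big)=\frac{1-p+\sigma_c}{\lambda^{c+1}}.\tag{1}$$
For $b\le1$ this condition becomes
$$(p+\sigma_{a+b})(1-p+\sigma_{c+b})>\lambda^{a+c+2}(\lambda+1)^b.\tag{2}$$

For longer words we turn $B$ into a rotation, the same device that underlies the classical formula for cycles of fixed length. Let $\varphi\le\lambda<3$ and write $\lambda=1+2\cos\omega$ with $0<\omega\le2\pi/5$. Put $\zeta=e^{-i\omega}$ and $\chi(v)=\arg(1-v\zeta)$. The function $\chi$ increases strictly from $\chi(0)=0$ to $\chi(\infty)=\pi-\omega$. The identity
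$$(1-v\zeta)(1-t\zeta)=(1-vt)-\big(v+t-(\lambda-1)vt\big)\zeta$$
gives
$$\chi(v)+\chi(1/v)=\pi-\omega,\qquad \chi(v)+\chi(t)=\chi\Big(\frac{v+t-(\lambda-1)vt}{1-vt}\Big)\quad(vt<1).\tag{3}$$
Since $\lambda-\zeta=1+\bar\zeta$, we have $\chi(1/\lambda)=\omega/2$. Taking $t=1/\lambda$ in (3) yields
$$\chi(B(v))=\min\{\chi(v)+\omega/2,\ \pi-\omega\}.\tag{4}$$
As $B(1/\lambda)=1/(\lambda-1)$, it also follows that $\chi(\lambda-1)=\pi-2\omega$.

**Lemma 3.** *Let $\varphi<\lambda<3$. A $\lambda$-cycle exists if and only if there are $p\in[0,1]$ and integers $a,c\in\{0,1,2\}$, $b\ge0$, with $a+2b+c\le q-2$, such that the numbers (1) satisfy*
$$\chi(v)+\chi(t)+(b+2)\,\omega/2>\pi.\tag{5}$$

*Proof.* We rewrite adjacent letters of a winning word without raising its cost or lowering its value. Let $v$ be the input to the two letters.

- Replace $LH$ or $HL$ by $B$. For $v<\lambda$ their values are $1/(\lambda-v)$ and $(1+v)/(\lambda^2-1-v)$. Both are at most $B(v)$, since $\lambda^2-1>\lambda$.
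- In $LB$, delete $L$ if $v\le\lambda-1$, since then $L(v)\le v$. Otherwise swap the letters, since $L(B(v))=\infty$.
- In $BH$, delete $H$ if $v\ge1/\lambda$, since then $B(v)\ge1/(\lambda-1)$ and $H(B(v))\le B(v)$. Otherwise swap the letters, since
$$B(H(v))-H(B(v))=\frac{(1+v)(\lambda+1-\lambda v)}{\lambda(\lambda-v)(\lambda^2-1-v)}>0.$$

Each step shortens the word, moves an $H$ to the left of a $B$, or moves an $L$ to the right of a $B$. The process therefore stops, at a word $H^aB^bL^c$. By (3) and (4), such a word wins exactly if (5) holds. By continuity it makes no difference to admit $p=1$.

Finally, $H(H(v))\le B(v)$ for $v\ge1/\lambda$, because
$$\lambda^2(1+v)-(\lambda+1+v)(\lambda-v)=\lambda^2v-\lambda+v+v^2>0 .\tag{6}$$
All values of $H$ are at least $1/\lambda$. So if $a\ge3$, we may replace $(a,b)$ by $(a-2,b+1)$ in (5), and likewise for $c$. Lemma 2 completes the proof. □

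The next lemma explains why four and six ranks are exceptional.

**Lemma 4.** *Fix $a,b,c$, and suppose (5) holds for some $p$. If $a=c$ and $b\le1$, it holds for $p=1/2$. In all other cases it holds for $p=0$ or $p=1$.*

*Proof.* For $b\le1$, the left side of (2) is a concave parabola with vertex $p=(1+\sigma_{c+b}-\sigma_{a+b})/2$. The vertex is $1/2$ if $a=c$ and lies outside $(0,1)$ otherwise.

Let $b\ge2$, and suppose (5) fails at both endpoints. Then there is $K\in[0,\lambda-1]$ with $\chi(K)=\pi-(b+2)\omega/2$. By (3), failure of (5) means that $vt<1$ and
$$v+t-(\lambda-1-K)\,vt\le K .\tag{7}$$
The product $vt$ is concave in $p$, so the left side of (7) is convex and (7) holds on all of $[0,1]$. At a point with $vt=1$, the left side would be at least $K+3-\lambda>K$. By continuity $vt<1$ throughout, and (5) fails for every $p$. □

*Proof of Theorem 1.* **Four ranks.** Let $\lambda=(1+\sqrt3)/2$, so that $\lambda^2=\lambda+\frac12$ and $\lambda^3>\lambda+1$. The word $LH$ is dominated by $B$, and every other word of cost at most two is covered by (2):

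| word | empty | $H$, $L$ | $HH$, $LL$ | $B$ | $HL$ |
|---|---|---|---|---|---|
| largest left side | $1/4$ | $\lambda$ | $\lambda+\lambda^2$ | $(\lambda+\frac12)^2$ | $(\lambda+\frac12)^2$ |
| right side | $\lambda^2$ | $\lambda^3$ | $\lambda^4$ | $\lambda^2(\lambda+1)$ | $\lambda^4$ |

None of these words wins. The last column is an equality, and $HL$ wins at $p=1/2$ for every smaller $\lambda\geq1$. Lemma 2 gives the value of $\lambda_4$.

**The equation for $q\ge5$.** The word $HB$ wins at $p=0$ whenever $\lambda<\varphi$, so we need only consider $\lambda\ge\varphi$. Put $\xi_i=H^i(0)$, so that $\xi_1=1/\lambda$ and $\xi_2=(\lambda+1)/\lambda^2$. The identity
$$\lambda^2-(\lambda+1)\zeta=\bar\zeta\,(2+3\cos\omega-i\sin\omega)$$
shows that $\chi(\xi_2)=3\omega/4+\rho(\omega)$. At $\omega=2\pi/5$ we have $\xi_2=1$, and (3) gives $\rho(2\pi/5)=0=\rho(0)$. Moreover
$$\rho'(\omega)=\frac14-\frac{3+2\cos\omega}{5+12\cos\omega+8\cos^2\omega}>-\frac34 .$$
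This derivative has the sign of $8\cos^2\omega+4\cos\omega-7$, so $\rho$ first increases and then decreases. Hence $0\le\rho\le\omega/4$. Also $F_q$ increases strictly from $0$ to $(q+5)\pi/10\ge\pi$, so $\omega_q$ exists and is unique.

**The endpoints.** Let $\varphi<\lambda<3$. The case $p=1$ of (5) turns into $p=0$ on exchanging $a$ and $c$. At $p=0$ we have $v=\xi_a$ and $t=\xi_{c+1}$. For $0\le i\le3$,
$$\chi(\xi_i)\le(i+1)\omega/4+\rho\,[i\text{ even}],$$
with equality for $i=1,2$. The case $i=3$ follows from (4) and (6). The left side of (5) is therefore at most
$$(a+2b+c+7)\,\omega/4+\rho\,\big([a\text{ even}]+[c\text{ odd}]\big).$$
This is at most $F_q(\omega)$. Indeed, both indicators can equal one only if the cost is odd, and for even $q$ an odd cost loses at least $\omega/4\ge\rho$. The value $F_q(\omega)$ is attained by
$$(a,b,c)=\big(2,\tfrac{q-5}2,1\big)\ \text{ for odd }q,\qquad(a,b,c)=\big(1,\tfrac{q-4}2,1\big)\ \text{ for even }q.$$
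So the endpoints yield a cycle exactly if $\lambda<1+2\cos\omega_q$. This threshold is nondecreasing in $q$. For $q=5,6,7,8$ it equals $\varphi$, $1.83\ldots$, $2.02\ldots$, $2.14\ldots$.

**The midpoint.** By Lemma 4 there remain $a=c\le2$, $b\le1$ and $p=1/2$. The quotient of the two sides of (2) decreases in $\lambda$, so each case holds exactly below a threshold. For $a+b\le1$ the threshold is at most $\lambda_4$. The other cases are:

| $(a,b)$ | available for | equation of the threshold | threshold |
|---|---|---|---|
| $(2,0)$ | $q\ge6$ | $\lambda^2+\lambda+\frac12=\lambda^3$ | $1.73\ldots$ |
| $(1,1)$ | $q\ge6$ | $(\lambda^2+\lambda+\frac12)^2=\lambda^4(\lambda+1)$ | $1.84\ldots$ |
| $(2,1)$ | $q\ge8$ | $(\lambda^3+\lambda^2+\lambda+\frac12)^2=\lambda^6(\lambda+1)$ | $2.09\ldots$ |

The midpoint beats the endpoints only for $q=6$, where the second row gives the stated quintic. The expansion of $\lambda_q$ follows from $\omega_q=4\pi/q+O(q^{-2})$. □

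For example, with $\lambda=\lambda_7=2.02\ldots$ each distribution in the cyclic list
$$\delta_4,\quad\Big(1,5,\frac1\lambda\Big),\quad\Big(1,6,\frac{\lambda+1}{\lambda^2}\Big),\quad\Big(2,7,\frac{\lambda^2}{\lambda+1}\Big),\quad(3,7,\lambda)$$
is beaten by the next at odds exactly $\lambda_7$. The shared ranks let these dice exceed Efron's odds of two with the same number of values.

## 5 An Algorithm Based on a Convex Loss

Corollary 1 requires an estimate of the whole rank distribution, and its utility is not explicit. We now learn a utility directly. For $\kappa\ge1$ let $\psi$ be the odd function with
$$\psi(z)=\min\{z,\ 1+(z-1)/\kappa,\ \kappa\}\qquad(z\ge0),$$
and let $\Psi(z)=\int_0^z\psi$. The algorithm minimizes $\sum_i\Psi(y_i-f(\mathbf x_i))$ and clips $f$ to $[1,q]$. For linear or kernel models this is a convex problem with one term per example. The choice $\kappa=1$ is the loss of Huber (1964).

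We say that a loss has *factor* $\lambda$ if $W(\mu,\nu)\le\lambda W(\nu,\mu)$ whenever some minimizer of its expectation under $\mu$ is at least as large as some minimizer under $\nu$. Let $\mathcal E(f)$ be the excess of $\mathbf E\,\Psi(y-f(\mathbf x))$ over its infimum among all measurable functions.

**Theorem 2.** *The loss $\Psi$ has factor $\lambda=\kappa$ for $(q,\kappa)=(3,1)$, $(4,\sqrt2)$ and $(5,\varphi)$. With $\kappa=1$ it has factor $\lambda=3$ for every $q$. In each case, every measurable $f$ with values in $[1,q]$ satisfies*
$$R(f)\le\lambda R^*+12\sqrt{\mathcal E(f)} .$$

For five ranks this matches Theorem 1. The factor $3$ is a version with ties of the classical bound $3/4$ for dice (Usiskin 1964).

*Proof.* Let $g_\mu(\theta)=\sum_y\mu_y\psi(y-\theta)$. We show that for $\theta\in[1,q]$,
$$W(\mu,\nu)-\lambda W(\nu,\mu)\le(1+\lambda)\big((-g_\mu(\theta))_++(g_\nu(\theta))_+\big).\tag{8}$$
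By continuity we may assume that $\theta$ is not an integer.

*Two inequalities.* For $r,z>0$ with integer sum,
$$\psi(r)+\psi(z)\le\lambda\psi(z+1)\qquad\text{if }r+z\le q-2,\tag{9}$$
$$\Big(1+\frac{\psi(z)}{\psi(r+1)}\Big)\Big(1+\frac{\psi(r)}{\psi(z+1)}\Big)\le\lambda+1\qquad\text{if }r+z\le q-3.\tag{10}$$
Both are clear for $\kappa=1$, $\lambda=3$. In the other cases $\lambda\psi(z+1)=\min\{\lambda+z,\lambda^2\}$. The left side of (9) is at most $\lambda+z$, and by concavity it is at most $2\psi(q/2-1)=\lambda^2$.

If $r+z=1$, the left side of (10) is at most $(1+z)(1+r)\le9/4<1+\sqrt2$. If $r+z=2$, then $q=5$, and by symmetry we may take $r\le1$. The two factors are then $(2+1/\varphi)/(1+r/\varphi)$ and $1+r/\varphi$, with product $1+\varphi$.

*The case $g_\mu(\theta)=g_\nu(\theta)=0$.* Here $\mu$ and $\nu$ are mixtures of dice $(l,h,C/A)$ with $l<\theta<h$, $A=\psi(\theta-l)$ and $C=\psi(h-\theta)$. By bilinearity it suffices to exclude an arrow $D\to D'$ between two such dice. Every $A$ and every $C$ is at most $\lambda$, and the sum of any $A$ and any $C$ is at least one.

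- If $l'<l$ and $h'=h$, rule (a) requires $A'>\lambda(A+C)$, which is impossible.
- If $l'<l$ and $h'<h$, then $\lambda C'/A'+\lambda A/C\ge C'+A\ge1$, contrary to (c).
- If $l'\le l$ and $h'>h$, rule (a) or (d) requires $\lambda C'<A'+C$. This contradicts (9) with $r=\theta-l'$ and $z=h-\theta$.
- If $l'>l$ and $h'>h$, rule (d) requires $(1+C/A)(1+A'/C')>\lambda+1$. This contradicts (10) with the same $r$ and $z$.

The remaining cases are $D=D'$ and reflections of the cases above.

*The general case.* If $g_\mu(\theta)>0$, move mass of $\mu$ to rank $1$ until $g_\mu(\theta)=0$. This does not decrease the left side of (8). If $g_\mu(\theta)<0$, move mass from ranks below $\theta$ to rank $q$. Each unit of mass raises $g_\mu(\theta)$ by at least one, so the left side changes by at most $(1+\lambda)|g_\mu(\theta)|$. Treating $\nu$ symmetrically proves (8).

Now let $f(\mathbf x)\ge f(\mathbf x')$ and put $\epsilon(\mathbf x)=|g_{\mu_{\mathbf x}}(f(\mathbf x))|$. Since $g_\nu$ is nonincreasing, (8) at $\theta=f(\mathbf x)$ gives
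$$W(\mu_{\mathbf x},\mu_{\mathbf x'})\le\lambda W(\mu_{\mathbf x'},\mu_{\mathbf x})+4\big(\epsilon(\mathbf x)+\epsilon(\mathbf x')\big).$$
Minimizers lie in $[1,q]$ and have $\epsilon=0$, which proves the factor. In general, $\epsilon(\mathbf x)^2/2$ is at most the conditional excess loss, because $\psi$ is 1-Lipschitz. Hence $R(f)\le\lambda R^*+8\sqrt{2\mathcal E(f)}$. □

**The gap at four ranks** The factor $\sqrt2$ exceeds $\lambda_4$, but it cannot be improved by a loss of this kind.

**Theorem 3.** *Let $q=4$. Let $\Phi(\theta,y)$ be convex and differentiable in $\theta\in\mathbb R$, and suppose its expectation attains a minimum under every $\mu\in\Delta$. If $\Phi$ has factor $\lambda$, then $\lambda\ge\sqrt2$.*

*Proof.* Let $\theta$ be a minimizer for $\mu=(1-\epsilon)\delta_2+\epsilon\delta_3$, where $0<\epsilon<1$. There are arrows from $\delta_1,\delta_2$ to $\mu$ and from $\mu$ to $\delta_3,\delta_4$. So $\partial_\theta\Phi(\theta,y)$ is positive for $y=1,2$ and negative for $y=3,4$. Let $d_y$ be its absolute value, scaled so that $d_2=\epsilon$ and $d_3=1-\epsilon$.

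The four dice $(l,h,d_h/d_l)$ with $l\le2<h$ all have $\theta$ as a minimizer, so no arrow joins two of them. Applying (d) and (b) along the supports $\{1,3\},\{1,4\},\{2,4\},\{2,3\}$ gives
$$d_1+d_3\le\lambda d_4,\qquad d_2+d_4\le\lambda d_1,\qquad d_4\le\lambda(d_2+d_3)=\lambda .$$
Hence $1-\epsilon\le(\lambda-1/\lambda)d_4\le\lambda^2-1$. Let $\epsilon\to0$. □

## 6 Comparison with Other Methods

The preceding factors are bounded in $q$. This fails for two standard methods, even with unlimited data and unrestricted functions. That the pairwise hinge loss tends to produce ties was observed for two ranks by Uematsu and Lee (2017).

**Theorem 4.** *Let $q\ge3$. For least squares regression on any fixed coding $c_1<\dots<c_q$ of the ranks, the supremum of $R(f)/\inf R$ over distributions is at least $(q-2)/2$. For $q=6n+1$ there is a distribution on which every minimizer of*
$$\mathbf E\,[y<y']\,\big(1-f(\mathbf x')+f(\mathbf x)\big)_+$$
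*has $R(f)\ge(n/4)\inf R>0$.*

*Proof.* Let $g=c_{k+1}-c_k$ be the smallest gap. After a reflection we may assume $G=c_k-c_1\ge(q-2)g/2$. For $v>g/G$, least squares places the die $(1,k+1,v)$ below $\delta_k$, at $1/v$ times the cost of the other order. Use these two objects, let the probability of the die tend to zero, and let $v\downarrow g/G$.

For the second claim take objects $1,\dots,q$. Give $(\mathbf x,y)=(k,k)$ the weight $m_k=2$ if $3\mid k$ and $m_k=1$ otherwise. Give $(1,q)$ the weight $\eta=1/(4n)$. Put $g_k=f(k+1)-f(k)$ and $P_k=\eta\sum_{k<j<q}m_j$. For $k$ in $K=\{1,4,\dots,3n-2\}$ we have $1<P_k<2$, and for all other $k$ we have $P_k\le m_km_{k+1}$. The unnormalized objective is at least
$$2+\sum_{k<q}\big(m_km_{k+1}(1-g_k)_++P_kg_k\big)+2\sum_{k\in K}(1-g_k-g_{k+1})_+ .$$
For $k\in K$, the terms containing $g=g_k$ or $g'=g_{k+1}$ add up to
$$\big((1-g)_++g\big)+\big(2(1-g')_++(1-\eta)g'\big)+\big(2(1-g-g')_++(P_k-1)(g+g')\big).$$
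This is minimal only at $(g,g')=(0,1)$. Each remaining term is minimal at $g_k=1$, and for these gaps the lower bound equals the objective.

Every minimizer therefore ties $k$ with $k+1$ for all $k\in K$, which incurs inversions of weight at least $n/2$. The function $f(k)=k$ incurs weight at most $8n\eta=2$. Finally, $\inf R>0$ because object $1$ has a random rank. □

## 7 Discussion and Conclusion

We have determined how far the best pairwise decisions in ordinal regression can be from a transitive ordering. The constant $\lambda_q$ is exact for individual pairs and for sorting lists by a fixed order. For the averaged risk $R$ it is an upper bound, which we do not claim to be sharp. On a five-point scale it is attained by a convex loss on single examples.

It matters that distant ranks are compared. Herbrich et al. (1999) also allow the loss to ignore rank differences above a parameter $s$. If $1\le s\le q-3$, the distributions $\delta_2,\dots,\delta_{q-1},\frac12(\delta_1+\delta_q)$ form a cycle in which each preferred order costs nothing and each opposite order has positive cost. No finite factor is then possible.

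We leave open whether a convex loss attains $\lambda_q$ for every $q\ge6$. If so, four ranks would be the only scale on which the gap of Theorem 3 occurs.

## A From Acyclic Preferences to Utility Functions

The following construction is standard in utility theory (cf. Rader 1963).

**Lemma 5.** *If there is no $\lambda$-cycle, there is a Borel function $u:\Delta\to[0,1]$ such that $\mu\to\nu$ implies $u(\mu)<u(\nu)$.*

*Proof.* Write $\mu\prec\nu$ if a nonempty chain of arrows leads from $\mu$ to $\nu$. This relation is transitive, irreflexive and open in $\Delta\times\Delta$. Let $K_1,K_2,\dots$ be the closed balls in $\Delta$ with rational centre and positive rational radius, and put
$$u(\nu)=\sum_n2^{-n}\,[\,\mu\prec\nu\text{ for all }\mu\in K_n\,].$$
By compactness each indicator is that of an open set, so $u$ is Borel. If $\mu\to\nu$, every ball counted for $\mu$ is counted for $\nu$. A sufficiently small ball containing $\mu$ is counted for $\nu$ but not for $\mu$. □

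## References

Ailon, N. and M. Mohri (2008). An efficient reduction of ranking to classification. In *Proceedings of COLT*. arXiv:0710.2889.

Clémençon, S., S. Robbiano, and N. Vayatis (2013). Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning 91*, 67–104.

Coppersmith, D., L. Fleischer, and A. Rudra (2010). Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms 6*(3).

Herbrich, R., T. Graepel, and K. Obermayer (1999). Regression models for ordinal data: A machine learning approach. Bericht 1999-3, Technische Universität Berlin.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics 35*, 73–101.

Komisarski, A. (2021). Nontransitive random variables and nontransitive dice. *American Mathematical Monthly 128*, 423–434.

Rader, T. (1963). The existence of a utility function to represent preferences. *Review of Economic Studies 30*, 229–232.

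Trybuła, S. (1961). On the paradox of three random variables. *Zastosowania Matematyki 5*, 321–332.

Uematsu, K. and Y. Lee (2015). Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence 37*, 1080–1094.

Uematsu, K. and Y. Lee (2017). On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association 112*, 1311–1322.

Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics 35*, 857–862.

Vuksanovic, P. and A. J. Hildebrand (2020). On cyclic and nontransitive probabilities. arXiv:2012.05198.
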